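# Recovering Samples from Critical Sets of Deep Neural Networks via Rigidity of Zero Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the critical points of a deep tanh network determine its training samples. For networks with two or more first-layer neurons and three or more hidden layers (two if the output is scalar), the critical set near a single parameter determines the samples up to evident redundancies and one scale factor. This holds for every sample size $n\ge3$, however small the network, and needs no genericity assumption. For the squared loss, the critical set of one such network therefore determines, up to that factor, the critical set of every other. The proof rests on an identifiability theorem for classifiers. Under explicit conditions on the weights of a deep tanh network, every non-zero tanh network that vanishes on a piece of its decision boundary must contain all of its neurons.

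## 1 Introduction

The loss landscape of a neural network is shaped both by its architecture and by its samples. The Embedding Principle [17, 18] isolates the role of the architecture: fixed linear maps carry critical points of a narrow network to critical points of a wide one, whatever the samples are. The question behind it is how much the critical points of one network reveal about those of another when the samples are unknown.

Zhang, Zhang and Luo [16] study this question for one critical point at a time. They define a sample-independent lifting operator and show that, for large samples, there are lifted critical points outside its image. These *sample-dependent* points come from adding a neuron whose output weight is zero and whose input weight $w$ solves
$$\sum_{i=1}^n e_i\,\sigma(w\cdot x_i)=0,\tag{1}$$
where the $e_i$ are the residuals.

We ask how much information such points carry. Equation (1) describes the decision boundary of a network with input $w$, whose weights are the samples. So we need to know whether a decision boundary determines a network. The classical identifiability theorems [6, 13, 14] do not answer this, because they use the values of the output function on an open set. For $\sigma=\tanh$ we prove the following.

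- **(a)** Any piece of the decision boundary of a deep network determines its weights, up to the usual symmetries and the output scale, under explicit conditions that hold almost everywhere. The competing network may have arbitrary depth, widths and weights (Theorem 4.1).
- **(b)** The critical set of a fixed deep network, near one parameter, determines the inputs and determines the residuals up to scale. This holds for all samples of size at least three, after the evident redundancies are removed (Theorem 4.4).
- **(c)** For the squared loss, the critical set of one such network determines the *entire* critical set of every other network, including the critical points that are not lifted from any narrower network (Corollary 4.5).

## 2 Related Works

**Embedding Principle and lifted critical points.** Critical points inherited from narrower or shallower networks are studied in [2, 5, 7, 17, 18]. The branches (1) are described in [15] for one hidden layer. In [16] they are extended to deep networks and shown to move under suitable changes of the labels. We prove a converse: the branches can be used to recover the samples. The exchange of weights and inputs in (1) is already used in [16].

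**Identifiability.** Sussmann [13] showed that the output function determines an irreducible tanh network with one hidden layer. Fefferman [6] treated generic deep networks through their complex singularities, and Vlačić and Bölcskei [14] removed the genericity conditions. Grohs and Trödler [8] characterize when the parameter derivatives are linearly independent. These results concern the output function, whereas we are given only a piece of one level set. For ReLU networks, Carlini et al. [4] extract weights from predicted labels by locating the bends of the decision boundary. A smooth boundary has no such bends.

**Reconstruction of samples.** Haim et al. [9] and Loo et al. [10] reconstruct samples from the stationarity equations of a trained network. One parameter supplies only as many equations as there are weights. We use a continuum of critical points, and the sample size is not limited by the size of the network.

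**Exponential sums.** Our main external tool is Ax's theorem [1]. Its use for common zeros of exponential sums goes back to [3, 19], and the factorization of such sums to Ritt [11]. The idea of examining the poles of tanh comes from [6, 14]. The new steps are an irreducibility and uniqueness theorem for sums of tanh neurons, and an argument that confines the algebraic relation defining a hypersurface to a single layer.

## 3 Preliminaries

A *hypersurface* in $\mathbb R^d$ is a non-empty connected real-analytic submanifold of dimension $d-1$. It may be arbitrarily small. If an analytic function $f$ takes both signs on an open ball, then the boundary of $\{f>0\}$ in that ball contains a hypersurface. This is because a closed semianalytic set of smaller dimension cannot disconnect a ball.

### 3.1 Fully Connected Neural Networks

A network with $L\ge1$ hidden layers of widths $m_1,\dots,m_L$ is given by $H^{(0)}=x\in\mathbb R^d$ and
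$$z^{(l)}_k=w^{(l)}_k\cdot H^{(l-1)}+b^{(l)}_k,\qquad H^{(l)}_k=\tanh z^{(l)}_k,\qquad H(\theta,x)=AH^{(L)}+b\in\mathbb R^D.$$
We allow networks with biases, and also bias-free networks as in [16]. We write $\hat x=(x,1)$ in the first case and $\hat x=x$ in the second. Sigmoid networks with biases become tanh networks after a linear change of parameters.

An *$l$-th layer function* is a real linear combination of $1,H^{(l)}_1,\dots,H^{(l)}_{m_l}$, viewed as a function of $x$.

**Definition 3.1 (general position).** Vectors $w_1,\dots,w_m$ are in *general position* if

1. every four or fewer of them are linearly independent over $\mathbb Q$;
2. any two of the vectors $w_j$, $w_j+w_k$, $w_j-w_k$ ($j<k$) are linearly independent over $\mathbb R$.

Both conditions hold if every four or fewer of the vectors are linearly independent over $\mathbb R$. They also hold for almost every family in any dimension at least two.

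**Definition 3.2 (admissible network).** A network with $D=1$ is *admissible* if

1. in each hidden layer the vectors $w^{(l)}_k$ are in general position;
2. the output weight vector has at least three non-zero entries, and so does each of the vectors $w^{(l)}_j$ and $w^{(l)}_j\pm w^{(l)}_k$ ($j\ne k$) for $l\ge2$;
3. every hidden neuron has a non-zero outgoing weight.

There is no condition on the biases. If $d\ge2$ and all widths are at least three, almost every parameter is admissible. If $d$ and all widths are at least four, every parameter outside a proper algebraic subset is admissible, so rational weights are allowed.

### 3.2 Loss Function

For a sample $S=\{(x_i,y_i)\}_{i=1}^n$ and a loss $\ell(p,q)$ that is differentiable in $p$, put
$$R_S(\theta)=\sum_{i=1}^n\ell(H(\theta,x_i),y_i),\qquad \operatorname{Crit}_H(S)=\{\theta:\nabla R_S(\theta)=0\}.$$
The *residuals* at $\theta$ are $e_i=\partial_p\ell(H(\theta,x_i),y_i)\in\mathbb R^D$.

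A *base point* is a critical point $\theta^0$ at which every parameter vanishes, except possibly the output bias. For a bias-free network, $\theta^0=0$ is always a base point. With biases, the condition is $\sum_ie_i=0$. For the squared loss this says that the output bias is the mean label.

**Definition 3.3 (reduced sample).** A sample is *reduced* at $\theta^0$ if $\hat x_i\neq0$, $\hat x_i\ne\pm\hat x_j$ for $i\ne j$, and all residuals at $\theta^0$ are non-zero.

The conditions on the inputs are those of [16]. With biases, they only say that the inputs are distinct.

## 4 Rigidity of Zero Sets and Critical Sets

### 4.1 Zero Sets Determine the Network

**Theorem 4.1 (rigidity of zero sets).** *Let $f$ be the output of an admissible network with $L$ hidden layers. Let $g\not\equiv0$ be the output of any scalar tanh network on $\mathbb R^d$, with $L'$ hidden layers. Suppose $f$ and $g$ vanish on a common hypersurface $V$.*

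*(a) We have $L'\ge L$, and $f$ is an $L$-th layer function of the second network. For each $l\le L$, every neuron in layer $l$ of the first network equals, up to sign and as a function on $\mathbb R^d$, a neuron in layer $l$ of the second. In particular $m_l'\ge m_l$.*

*(b) If $L'=L$, then $g=cf$ for a constant $c\ne0$.*

*(c) If the widths also agree, then the parameters agree up to permutations and sign changes of neurons, and the factor $c$ in the output layer.*

*Proof.* Ax's theorem shows that the exponentials of the pre-activations satisfy essentially one algebraic relation on $V$. We prove that the numerator of $f$ is irreducible, so it is this relation. Any other $L$-th layer function vanishing on $V$ is then divisible by it, and a study of poles shows that the quotient by $f$ is constant. The full proof is in Appendix A.2. ∎

**Remark.** Part (b) cannot hold for deeper competitors, since $\tanh f$ has the same zeros as $f$. Part (a) says that every such competitor is built on a copy of the original network.

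**Corollary 4.2 (labels and boundary points).** *Let $f$ be the output of an admissible network.*

*(a) Suppose $f$ takes both signs on an open ball. If $\{f>0\}$ and $\{g>0\}$ agree on that ball, then the conclusions of Theorem 4.1 hold.*

*(b) Fix a hypersurface $V\subseteq f^{-1}(0)$ and an architecture with $N$ parameters. For almost every choice of $N+1$ points of $V$, the conclusions hold for every $g\not\equiv0$ of that architecture which vanishes at these points.*

### 4.2 Critical Sets Determine the Samples

We begin with the branches of [16]. Let $D=1$ and let $\theta_{\rm narr}$ be critical for $S$, with residuals $e_i$. Let $h_i=H^{(L-1)}(x_i)$, with a $1$ appended if there are biases. For one hidden layer, $h_i=\hat x_i$.

Let $\theta_{\rm wide}(w)$ be obtained by adding to the last hidden layer a neuron with incoming parameters $w$ and output weight zero. The only partial derivative of the loss that can be non-zero at $\theta_{\rm wide}(w)$ is the one for the new output weight. It equals
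$$\varphi_S(w)=\sum_{i=1}^ne_i\tanh(w\cdot h_i).$$

**Proposition 4.3 (one lifted branch).** *Suppose $n\ge3$, all $e_i\neq0$, and the $h_i$ are in general position. Then $\varphi_S^{-1}(0)$ contains hypersurfaces. If $\theta_{\rm wide}(w)$ is critical for another sample $S'$ for all $w$ in one of them, then $\varphi_{S'}=c\,\varphi_S$ for a constant $c$.*

*Proof.* The function $\varphi_S$ is the output of an admissible network with one hidden layer. It is odd, and it is non-zero by Lemma A.6, so it takes both signs near $0$. If $\varphi_{S'}\not\equiv0$, apply Theorem 4.1(b). ∎

By linear independence of neurons, a piece of the branch thus determines the features $h_i$ up to sign and the residuals up to scale. Depth allows us to remove the general position assumption, because the first layer can move any inputs into general position.

**Theorem 4.4 (the critical set determines the sample).** *Let $S$ and $S'$ be samples of sizes $n\ge3$ and $n'\ge1$. Let $\theta^0$ be a base point for $S$ at which both samples are reduced, with residuals $e_i$ and $e_j'$. Assume one of the following.*

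*(I) $m_1\ge2$, and either $L\ge3$, or $L=2$ and $D=1$.*

*(II) The $\hat x_i$ are in general position, and either $L\ge2$ or $D=1$.*

*Suppose that for some neighborhood $U$ of $\theta^0$,*
$$\operatorname{Crit}_H(S)\cap U\subseteq\operatorname{Crit}_H(S').$$
*Then $n'=n$. After reordering $S'$, there are signs $\varepsilon_i$ and one constant $c\ne0$ such that*
$$\hat x_i'=\varepsilon_i\hat x_i,\qquad e_i'=c\,\varepsilon_ie_i\qquad(1\le i\le n).$$
*For networks with biases, all $\varepsilon_i=1$.*

*Proof.* We find a branch of the form (1) inside $U$. It lies in the second hidden layer in case (I), and in the first in case (II). We then apply Theorem 4.1. See Appendix A.2. ∎

**Corollary 4.5 (one critical set determines all others).** *Let $\ell(p,q)=|p-q|^2$ and assume the hypotheses of Theorem 4.4. Let $H_2$ be a tanh network of any depth and widths, with the same input and output dimensions and the same bias convention as $H$.*

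*(a) The sets $\operatorname{Crit}_{H_2}(S)$ and $\operatorname{Crit}_{H_2}(S')$ differ only by a rescaling of the output layer, with factor $c$, about its value at the base point.*

*(b) Suppose $\operatorname{Crit}_H(S)=\operatorname{Crit}_H(S')$, and $R_S$ is not constant on this set. Then $S'=S$ up to order and, in the bias-free case, up to replacing points $(x,y)$ by $(-x,-y)$. In particular, $\operatorname{Crit}_{H_2}(S)=\operatorname{Crit}_{H_2}(S')$.*

Thus, on the samples in (b), the assignment $\operatorname{Crit}_H(S)\mapsto\operatorname{Crit}_{H_2}(S)$ is a well-defined operator that does not refer to the sample. It acts on whole critical sets, and it produces every critical point of $H_2$.

**Remark.** The ambiguities in Theorem 4.4 are unavoidable for the squared loss. A bias-free network is odd, so it cannot detect the signs. As for $c$, an analytic function is locally constant on its critical set. By identity (6) in the Appendix, all critical points near $\theta^0$ therefore have the same outputs on the sample as $\theta^0$. They remain critical when the residuals are rescaled.

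## 5 Illustration

Take the single neuron $H=a\tanh(w\cdot x)$ on $\mathbb R^3$, with the squared loss.

First, let the inputs be the three standard basis vectors, with non-zero labels $y_i$. The critical set contains the surface
$$a=0,\qquad y_1\tanh w_1+y_2\tanh w_2+y_3\tanh w_3=0.$$
By Proposition 4.3, a reduced sample of any size for which a piece of this surface is critical consists of these three points, up to signs and a common factor in the labels.

Second, take the labels $1,1,1$ and add the input $(1,1,1)$ with label $-1$. Any three of the inputs are independent, but all four are not. The addition formulas give
$$\sum_{j=1}^3\tanh w_j-\tanh(w_1+w_2+w_3)=\frac{\sinh(w_1+w_2)\sinh(w_1+w_3)\sinh(w_2+w_3)}{\cosh w_1\cosh w_2\cosh w_3\cosh(w_1+w_2+w_3)}.$$
The zero set is a union of three planes, and it does not change when all inputs are doubled. So independence of triples is not enough for Theorem 4.1 or Proposition 4.3. Similarly, $\tanh w_1+\tanh w_2$ shows that two neurons are not enough.

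Finally, train the three-neuron network with hidden widths $(2,1)$ on the same four points. Case (I) of Theorem 4.4 applies, and the critical set near the origin now distinguishes the original inputs from the doubled ones.

## 6 Conclusion and Discussion

For deep tanh networks, sample-dependent critical points carry essentially all the information in the sample. The reason is that they form the decision boundary of a dual network, and a decision boundary determines its network.

Three questions remain. First, our results are uniqueness theorems for exact data. They give no reconstruction algorithm and no bound on the precision needed. Second, we do not treat one hidden layer with several outputs, where the branches have higher codimension. Third, Theorem 4.1 does not extend to all analytic non-polynomial activations. A sum of $\sinh$ neurons multiplied by $\cosh(v\cdot x)$ is another such sum with the same real zeros. It would be interesting to decide the cases of swish and GELU.

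## A Appendix

### A.1 Preparing Lemmas

A *tanh sum* on $\mathbb C^r$ is an expression
$$F(u)=b+\sum_{j=1}^ma_j\tanh z_j,\qquad z_j=\lambda_j\cdot u+\beta_j,$$
with frequencies $\lambda_j\in\mathbb Z^r\setminus\{0\}$ and real $a_j,b,\beta_j$. Its *singular hyperplanes* are those on which some $z_j$ equals a fixed element of $\mathrm i\pi(\mathbb Z+\frac12)$. They form a locally finite family, and none meets $\mathbb R^r$.

The function $\tanh$ has simple poles with residue one. Hence, near any point,
$$F=\sum_\Pi\frac{\rho_\Pi}{s_\Pi}+(\text{holomorphic}),\tag{2}$$
where $\Pi$ runs over the singular hyperplanes through the point, $s_\Pi$ is an affine equation of $\Pi$, and the residue $\rho_\Pi$ is a **constant**. We call $\Pi$ a *pole* of $F$ if $\rho_\Pi\ne0$.

The first lemma is a form of Sussmann's independence lemma [13].

**Lemma A.1.** *If $m\ge1$, all $a_j\ne0$, and $z_j\ne\pm z_k$ for $j\ne k$, then $F$ has a pole. Consequently, a tanh sum without poles is constant.*

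*Proof.* Let $\lambda_1$ have maximal length. Suppose the hyperplane $z_1=\mathrm i\pi/2$ is also singular for the $k$-th term. Then $z_k=tz_1+\beta$, with $t,\beta$ real, $|t|\le1$, and $\mathrm i\pi t/2+\beta\in\mathrm i\pi(\mathbb Z+\frac12)$. So $\beta=0$ and $t=\pm1$, which forces $k=1$. Thus this hyperplane is a pole. For the second claim, first merge the terms with $z_j=\pm z_k$. ∎

In Lemmas A.2–A.5, $F$ is a tanh sum such that **$m\ge3$, all $a_j\neq0$, and every four or fewer of the $\lambda_j$ are linearly independent**. Put
$$\mathcal A=\mathbb C[e^{\pm u_1},\dots,e^{\pm u_r}],\qquad P=F\prod_j\cosh z_j\in\mathcal A,\qquad Z=\{P=0\}\subset\mathbb C^r.$$
Each singular hyperplane of $F$ comes from exactly one term $j$, and is a pole. We call $j$ its *type*. An *edge* is the intersection of two poles of different types. A *corner* is the intersection of three poles of different types. On a pole $\Pi$ of type $j$,
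$$P|_\Pi=\pm\mathrm i\,a_j\prod_{k\ne j}\cosh z_k.\tag{3}$$
Thus $Z\cap\Pi$ is the union of the edges in $\Pi$.

**Lemma A.2 (irreducibility).** *$P$ is irreducible in $\mathcal A$, and $Z$ contains no hyperplane with a rational normal vector.*

*Proof.* Since $P$ has zeros, it is not a unit. Suppose $P=P_0P_1$. On a neighborhood of a point in a pole of type $j$, write $s_j$ for $z_j$ minus its value on that pole.

At a general point of an edge of types $1,2$, the lowest-order term of $P$ is a non-zero multiple of $a_1s_2+a_2s_1$. So exactly one of $P_0,P_1$ vanishes identically on each edge.

A general point of a corner of types $1,2,3$ lies on no fourth pole, by independence. There the lowest-order term of $P$ is a non-zero multiple of
$$a_1s_2s_3+a_2s_1s_3+a_3s_1s_2.$$
This quadratic form has rank three, so it is not a product of linear forms. Hence only one of $P_0,P_1$ vanishes at that point, and the three edges through the corner belong to the same factor.

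We may therefore replace one of the two poles defining an edge by any pole of a third type, without changing the factor. Since $m\ge3$, such moves connect all edges. So we may assume that $P_1$ vanishes identically on no edge.

Let $\Pi$ be a pole of type $j$. The zero set of $P_1|_\Pi$ has pure codimension one in $\Pi$ and, by (3), is a union of edges. It is therefore empty. In coordinates given by an integer basis of $\lambda_j^\perp$, the function $P_1|_\Pi$ is a Laurent polynomial without zeros on the torus. So it is a single exponential.

For a non-zero exponential sum $B=\sum c_\mu e^{\mu\cdot u}$ and $\xi\in\mathbb R^r$, let $\operatorname{wd}_\xi B$ be the difference between the largest and smallest values of $\mu\cdot\xi$ with $c_\mu\ne0$. This width is additive under products. If $\xi\perp\lambda_j$, it is also defined for restrictions to $\Pi$, and restriction does not increase it. All exponents of $P$ have the form $\sum\pm\lambda_k$, so by (3),
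$$\operatorname{wd}_\xi P_0\ \ge\ \operatorname{wd}_\xi(P_0|_\Pi)=\operatorname{wd}_\xi(P|_\Pi)=2\sum_k|\lambda_k\cdot\xi|\ \ge\ \operatorname{wd}_\xi P.$$
Thus $\operatorname{wd}_\xi P_1=0$ for all $\xi\perp\lambda_j$. The difference of any two exponents of $P_1$ is then parallel to $\lambda_j$. This holds for every $j$, so $P_1$ is a monomial, hence a unit.

Finally, suppose $P$ vanishes on $\{\lambda\cdot u=\gamma\}$, with $\lambda\in\mathbb Z^r$ primitive. Then $e^{\lambda\cdot u}-e^\gamma$ divides $P$. By irreducibility, $Z$ is a union of hyperplanes normal to $\lambda$. Since $Z$ contains all edges, $\lambda$ lies in the span of each pair among $\lambda_1,\lambda_2,\lambda_3$. This is impossible. ∎

We say that a tanh sum $G$ *vanishes with* $F$ if $G(u)=0$ at each zero $u$ of $F$ that lies on no singular hyperplane of $F$ or $G$. By Lemma A.2, such points are dense in $Z$.

**Lemma A.3 (contact with poles).** *Suppose $G$ vanishes with $F$.*

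*(a) No point of $Z$ lies on exactly one pole of $G$.*

*(b) Let $\Pi'$ be a pole of $G$, and let $C$ be an irreducible component of $Z\cap\Pi'$. Then $C$ is an affine subspace of codimension two. Moreover, there is a vector $\nu\ne0$, not parallel to the normal of $\Pi'$, such that $\nabla P\in\mathbb C\nu$ everywhere on $C$.*

*Proof.* Let $s_1,\dots,s_k$ be equations of the poles of $G$ through a point $q\in Z$. By (2), $\tilde G=s_1\cdots s_kG$ is holomorphic near $q$. By density, it vanishes on $Z$ near $q$. If $k=1$, then $\tilde G(q)=\rho_1\ne0$. This proves (a).

The component $C$ has codimension two in $\mathbb C^r$, and by (a) it is covered by the other poles of $G$. So it is the intersection of $\Pi'$ with one of them.

At a general point $q\in C$, the poles through $q$ are exactly those containing $C$. The lowest-order term of $\tilde G$ at $q$ is
$$B=\sum_{j=1}^k\rho_j\prod_{j'\ne j}s_{j'}.$$
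This form does not depend on $q$, and no $s_j$ divides it. If $\nabla P(q)\ne0$, then $P$ divides $\tilde G$ near $q$, so $\nabla P(q)$ defines a linear factor of $B$. There are finitely many such factors up to scale. By analyticity, one of them works on all of $C$. If $\nabla P\equiv0$ on $C$, any $\nu$ not parallel to the normal will do. ∎

Call a pole of $G$ *new* if it is not a pole of $F$.

**Lemma A.4 (three neurons).** *If $m=r=3$ and $G$ vanishes with $F$, then $G$ has no new pole.*

*Proof.* Use $z_1,z_2,z_3$ as coordinates and write $t_j=\tanh z_j$.

*Step 1: the possible lines.* Let $C$ be a line as in Lemma A.3(b) that is not an edge. By (3), it lies in no pole of $F$, so $F|_C=0$. The vector $\nabla F=(a_j/\cosh^2z_j)_j$ has constant direction on $C$. Hence the functions $\cosh^2z_j$ are proportional on $C$. They are therefore all non-constant and have the same zeros. This gives $z_j\in\pm z_1+\mathrm i\pi\mathbb Z$ on $C$. Then $F|_C=0$ implies $b=0$ and $a_1\pm a_2\pm a_3=0$, with the corresponding signs.

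At most one choice of signs can work, since all $a_j\ne0$. So if such lines exist, we may replace some pairs $(a_j,z_j)$ by $(-a_j,-z_j)$ and assume
$$b=0,\qquad a_1+a_2+a_3=0.\tag{4}$$
Every such line is then a *diagonal*
$$z_2-z_3=\mathrm i\pi k_1,\quad z_3-z_1=\mathrm i\pi k_2,\quad z_1-z_2=\mathrm i\pi k_3,\qquad k_j\in\mathbb Z,\quad k_1+k_2+k_3=0.$$
Thus, for each pole $\Pi'$ of $G$, the set $Z\cap\Pi'$ is a union of edges and diagonals. Diagonals occur only under (4).

*Step 2: the possible new poles.* Let $\Pi'=\{q_1z_1+q_2z_2+q_3z_3=\gamma\}$ be a new pole.

Suppose only one coefficient, say $q_1$, is non-zero. Since $\Pi'$ is new, it contains no edge. It also contains no diagonal. Yet it meets the edges of types $2,3$, a contradiction.

Suppose all $q_j\ne0$. Then $\Pi'$ meets every edge and contains none. Each intersection point must lie on a diagonal contained in $\Pi'$. So $q_1+q_2+q_3=0$, and whenever two coordinates of a point of $\Pi'$ lie in $\mathrm i\pi(\mathbb Z+\frac12)$, so does the third. Shifting $z_1$ by $\mathrm i\pi$ with $z_2$ fixed gives $q_1/q_3\in\mathbb Z$. By symmetry all $|q_j|$ are equal, which contradicts $q_1+q_2+q_3=0$.

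So exactly one coefficient vanishes, say $q_3$. On $\Pi'$, the expression $\kappa=b+a_1t_1+a_2t_2$ is a meromorphic function of $z_1$. If $\kappa$ is constant, its poles cancel. Then $\Pi'$ contains an edge of types $1,2$ and has equation $a_1s_2+a_2s_1=0$. This is the tangent plane of $Z$ along that edge, contrary to Lemma A.3(b).

Hence $\kappa$ is not constant, and $a_3\tanh z_3=-\kappa$ is solvable for general $z_1$. This gives a point of $Z\cap\Pi'$ on no edge, so $\Pi'$ contains a diagonal. We conclude that (4) holds and that every new pole has the form $z_j-z_{j'}=\mathrm i\pi k$, with $k\in\mathbb Z$.

*Step 3: their residues.* Write the polar part of $G$ along $z_1-z_2=\mathrm i\pi k$ as
$$\frac{a_3\,\rho_3(k)}{z_1-z_2-\mathrm i\pi k},$$
and define $\rho_1,\rho_2$ cyclically. The value is zero when there is no pole. Each $\rho_j$ takes finitely many values. Also $\rho_j(0)=0$, because no pole meets $\mathbb R^3$.

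By (4), every diagonal lies in $Z$. At its general points, $Z$ is smooth with tangent plane $\sum a_j\,dz_j=0$. This plane contains a vector $v$ with
$$(v_2-v_3,\ v_3-v_1,\ v_1-v_2)=(a_1,a_2,a_3).$$
Take a curve in $Z$, with parameter $\tau$, that leaves a general point of the diagonal with velocity $v$. Along it,
$$0=G=\frac{\rho_1(k_1)+\rho_2(k_2)+\rho_3(k_3)}{\tau}+O(1).$$
So the numerator vanishes whenever $k_1+k_2+k_3=0$. Setting each $k_j$ equal to zero in turn shows that the $\rho_j$ are one odd function $\rho$. The relation then says that $\rho$ is additive. A bounded additive function on $\mathbb Z$ is zero, so there is no new pole. ∎

**Lemma A.5 (rigidity of tanh sums).** *If $G$ vanishes with $F$, then $G=cF$ for a constant $c$.*

*Proof.* Suppose $G$ has a new pole $\Pi'$, with normal $\lambda'$.

*Case 1: $\lambda'$ lies in the span $M$ of three of the $\lambda_j$.* No fourth $\lambda_j$ lies in $M$. Choose a real vector $v$ orthogonal to $M$, but not orthogonal to any frequency of $F$ or $G$ outside $M$.

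As $s\to+\infty$, each term of $F(u+sv)$ or $G(u+sv)$ with frequency outside $M$ tends locally uniformly to a real constant. The other terms do not change. Call the limits $F_M$ and $G_M$. By Hurwitz's theorem, each zero of $F_M$ off the remaining singular hyperplanes is a limit of zeros of $F(\cdot+sv)$. So $G_M$ vanishes with $F_M$.

A basis of $M\cap\mathbb Z^r$ makes $F_M$ and $G_M$ tanh sums on $\mathbb C^3$, and $F_M$ has three terms. All terms of $G$ with frequency parallel to $\lambda'$ survive, so $G_M$ has a new pole. This contradicts Lemma A.4.

*Case 2: $\lambda'$ lies in no such span.* Then $\Pi'$ meets every edge and contains none. Take a component $C$ of $Z\cap\Pi'$ and a vector $\nu$ as in Lemma A.3(b). Since $C$ is not an edge, $F=0$ and $\nabla F\in\mathbb C\nu$ on $C$.

Let $N$ be the two-dimensional space of linear forms that are constant on $C$. It contains $\lambda'$. Hence a three-dimensional space containing $N$ contains at most two of the $\lambda_j$.

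Some $\lambda_j$ lies outside $N$. For any such $j$, a pole of $\tanh z_j|_C$ must cancel against another term. This gives $k\ne j$ with $\lambda_k\in(N+\mathbb C\lambda_j)\setminus N$. No further frequency of $F$ lies in $N+\mathbb C\lambda_j$. It follows that none lies in $N$, and that the indices split into pairs $\{j,k\}$. Since $m\ge3$, there are at least two pairs.

On $C$, the gradient $\nabla F=\sum_pa_p\lambda_p/\cosh^2z_p$ has a double pole at $z_j=\mathrm i\pi/2$. Its leading coefficient is a non-zero combination of $\lambda_j$ and $\lambda_k$. So $\nu\in\operatorname{span}(\lambda_j,\lambda_k)$ for each pair. Two pairs then give four dependent frequencies, a contradiction.

Thus every pole of $G$ is a pole of $F$. For a pole $\Pi$ of $F$, let $c_\Pi\in\mathbb R$ be the ratio of the residues of $G$ and $F$. Let $\Pi_1,\Pi_2$ have different types. The sum $G-c_{\Pi_1}F$ vanishes with $F$, and its only possible pole through a general point of $\Pi_1\cap\Pi_2$ is $\Pi_2$. Lemma A.3(a) gives $c_{\Pi_2}=c_{\Pi_1}$.

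So all the ratios equal one number $c$. By Lemma A.1, $G-cF$ is constant. It vanishes on a dense subset of $Z$, so it is zero. ∎

We now pass from tanh sums to networks. We use the following case of [1, Theorem 3].

**Ax's theorem.** *Let $y_1,\dots,y_s$ be analytic functions on an open ball, linearly independent over $\mathbb Q$ modulo constants. If their Jacobian has generic rank $k$, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_s,e^{y_1},\dots,e^{y_s})\ge s+k.$$

Fix any tanh network. Let $V$ be an open ball in $\mathbb R^d$ or a coordinate ball in a hypersurface, and fix $p\in V$. Let $E_l$ be the $\mathbb Q$-span of the functions $z_k^{(l)}-z_k^{(l)}(p)$ on $\mathbb R^d$. Let $\bar E_l$ be the space of their restrictions to $V$.

Choose a basis $u^{(l)}=(u^{(l)}_1,\dots,u^{(l)}_{r_l})$ of $E_l$ in which these functions have integer coordinates. Every $l$-th layer function can then be written as $F(u^{(l)}(x))$ for a tanh sum $F$. In particular, it is a rational function of $e^{u^{(l)}}$, the family of exponentials of the basis.

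**Lemma A.6.** *(a) If $y_1,\dots,y_s\in\sum_l\bar E_l$ are linearly independent over $\mathbb Q$, then, as functions on $V$,*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x_1,\dots,x_d,e^{y_1},\dots,e^{y_s})\ge s+\dim V.$$

*(b) Take neurons of one layer that are non-constant and pairwise distinct up to sign. Together with $1$, they are linearly independent on $\mathbb R^d$.*

Part (b) is known [14]; we include the short proof.

*Proof.* (a) Extend $y_1,\dots,y_s$ to a basis $y_1,\dots,y_t$ of the $\mathbb Q$-space spanned by the $\bar E_l$ and the coordinates $x_j-p_j$ on $V$. These functions vanish at $p$, so they are independent modulo constants. Their Jacobian has rank $\dim V$.

Elements of $\bar E_1$ are affine in $x$, and elements of $\bar E_{l+1}$ are rational in $e^{u^{(l)}}$. So every $y_j$ is algebraic over $\mathbb C(x,e^{y_1},\dots,e^{y_t})$. By Ax's theorem, this field has transcendence degree at least $t+\dim V$. Now remove $t-s$ generators.

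(b) Take $V$ open. By (a), the family $e^{u^{(l)}}$ is algebraically independent. A linear relation among the neurons would therefore give a tanh sum that vanishes identically, contrary to Lemma A.1. ∎

Now let $\dim V=d-1$. Call layer $l$ *faithful* if the restriction $E_l\to\bar E_l$ is injective. Call it *free* if the exponentials of a basis of $\bar E_l$ are algebraically independent over $\mathbb C$. If layer $l$ is both faithful and free, then no non-zero $l$-th layer function vanishes on $V$.

**Lemma A.7 (the relation lies in one layer).** *Suppose layer $k$ is not free. Then all layers $l\le k$ are faithful, all layers $l\neq k$ are free, and $e^{u^{(k)}}$ has transcendence degree $r_k-1$ on $V$.*

*Proof.* For $l\le k$, put
$$Y_l=\bar E_l+\dots+\bar E_k,\qquad K_l=\mathbb C(e^y:y\in Y_l).$$
Apply Lemma A.6(a) to any basis of $Y_1$ adapted to the flag $Y_k\subseteq\dots\subseteq Y_1$. The transcendence degree falls short of the number of generators by at most one, and such a loss already occurs in $Y_k$. Therefore:

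1. $K_k$ has transcendence degree $\dim Y_k-1$;
2. $x_1,\dots,x_d$ are algebraically independent over $K_1$;
3. for $l<k$, elements of $Y_l$ that are linearly independent modulo $Y_{l+1}$ have exponentials algebraically independent over $K_{l+1}$.

We claim that, for each $l\le k$, no non-zero element of $E_l$ restricts to an element of $K_l$. For $l=1$ this follows from item 2, since such an element is a non-constant affine function.

Assume the claim for some $l<k$. Each pre-activation is rational in the exponentials of the preceding layer, so $Y_{l+1}\subseteq K_l$. By the claim, the restrictions of $u^{(l)}$ are linearly independent modulo $Y_{l+1}$. By item 3, the family $e^{u^{(l)}}$ is algebraically independent over $K_{l+1}$. A non-zero element of $E_{l+1}$ is a non-constant rational function of this family, so its restriction is not in $K_{l+1}$. This proves the claim.

The claim gives faithfulness for $l\le k$, and item 1 then gives the transcendence degree. The induction also showed that layers $l<k$ are free. If some layer above $k$ were not free, the same argument applied to it would show that layer $k$ is free. ∎

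### A.2 Proof of Results

**Proof of Theorem 4.1.** Place the two networks side by side to form one network, whose $l$-th layer consists of the $l$-th layer neurons of both. Shrink $V$ to a coordinate ball. The terms *faithful* and *free* refer to this combined network.

Induction on $l$, using Definition 3.2(1) and Lemma A.6(b), gives two facts about each layer of the first network. Any four or fewer of its pre-activations are linearly independent over $\mathbb Q$ modulo constants. Its neurons, together with $1$, are linearly independent.

*Claim.* Let $l\le L$, and let $\phi=b+\sum_ka_kH_k^{(l)}$ be a layer function of the first network, with at least three non-zero $a_k$. If $\phi|_V=0$, then layer $l$ is not free. Moreover, every $l$-th layer function of the combined network that vanishes on $V$ is a multiple of $\phi$.

We use induction on $l$. Suppose layer $l$ is free. Written in a basis of $\bar E_l$, the function $\phi|_V$ is then a tanh sum that vanishes identically. By Lemma A.1, for each $k$ with $a_k\ne0$, either $z_k^{(l)}$ is constant on $V$, or $z_k^{(l)}=\pm z_j^{(l)}$ on $V$ for some $j\ne k$.

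One such relation involves at most two indices, so a third index supplies a different relation. We obtain two functions $\psi_1,\psi_2$ that are affine in $H^{(l-1)}$ and vanish on $V$. Up to sign, their weight vectors are two different members of the list $w_j^{(l)}$, $w_j^{(l)}\pm w_k^{(l)}$. So these vectors are linearly independent.

If $l=1$, then $V$ lies in an affine subspace of codimension two, which is impossible. If $l\ge2$, then $\psi_1$ has at least three non-zero coefficients, by Definition 3.2(2). The induction hypothesis makes $\psi_2$ a multiple of $\psi_1$, which is again impossible. Hence layer $l$ is not free.

By Lemma A.7, the kernel of the map
$$\mathcal A\to\{\text{analytic functions on }V\},\qquad B\mapsto B(u^{(l)})|_V,$$
is a prime ideal of height one. Write $\phi=F(u^{(l)})$, keeping only the terms with $a_k\ne0$. The kernel contains the numerator $P$ of $F$, which is irreducible by Lemma A.2. Since $\mathcal A$ is a unique factorization domain, the kernel equals $(P)$.

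If another $l$-th layer function $G(u^{(l)})$ vanishes on $V$, then $P$ divides the numerator of $G$. So $G$ vanishes with $F$, and Lemma A.5 gives $G=cF$. This proves the Claim.

Apply the Claim to $\phi=f$. This proves (b), and it shows that layer $L$ is not free. By Lemma A.7, all lower layers are faithful and free, so $L'\ge L$.

Let $l\ge L$ be the smallest index for which a non-zero $l$-th layer function of the second network vanishes on $V$. It exists because of $g$. Suppose $l>L$. Then $E_l$ consists of $(l-1)$-th layer functions of the second network, so layer $l$ is faithful by minimality. It is free by Lemma A.7. This contradicts the choice of $l$. So $l=L$, and the Claim shows that $f$ is an $L$-th layer function of the second network.

By Lemma A.6(b) and Definition 3.2(3), each neuron in layer $L$ of the first network equals, up to sign, one in layer $L$ of the second. Its pre-activation is then an $(L-1)$-th layer function of the second network. Repeating the argument down the layers proves (a).

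If the architectures agree, the matching is a bijection in each layer. After permutations and sign changes, the two networks have the same neurons. Linear independence of the neurons in each layer then identifies the weights and biases. This proves (c). ∎

**Proof of Corollary 4.2.** (a) Both functions vanish on the boundary of $\{f>0\}$ in the ball. This boundary contains a hypersurface, and $g\not\equiv0$.

(b) We use a dimension count as in [12]. Let $\Theta^*$ be the open set of parameters whose output $g_\theta$ does not vanish identically on $V$. For $\theta\in\Theta^*$, the zeros of $g_\theta$ in $V$ form a set of dimension at most $d-2$. So the analytic set
$$\{(\theta,p_0,\dots,p_N)\in\Theta^*\times V^{N+1}:\ g_\theta(p_0)=\dots=g_\theta(p_N)=0\}$$
has dimension at most $N+(N+1)(d-2)$, which is less than $(N+1)(d-1)$. Its projection to $V^{N+1}$ has measure zero. For tuples outside this projection, any $g_\theta$ vanishing at the points vanishes on $V$. ∎

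**Proof of Theorem 4.4.**

*Step 1: a feature map.* In case (II), put $k=1$ and $h(\hat x)=\hat x$. In case (I), put $k=2$ and
$$h(\hat x)=\big(\tanh(w_1\cdot\hat x),\ \tanh(w_2\cdot\hat x)\big),$$
where $w_1,w_2$ are small vectors chosen as follows.

The functions $w\mapsto\tanh(w\cdot\hat x_i)$ are linearly independent by Lemma A.6(b). So, for almost every $w_1$, their values are linearly independent over $\mathbb Q$. If $\alpha,\beta$ are linearly independent combinations of these functions, then $\alpha(w_1)\beta(w_2)-\alpha(w_2)\beta(w_1)$ is a non-zero analytic function. Hence, for almost every $(w_1,w_2)$, the vectors $h(\hat x_i)$ are in general position. For almost every $w_1$, the map $h$ is also injective on the finite set $\{0,\pm\hat x_i,\pm\hat x_j'\}$. Fix such a pair.

In both cases, $h$ is odd, it is injective on this finite set, and the $h(\hat x_i)$ are in general position.

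*Step 2: a branch of critical points.* Start from $\theta^0$. In case (I), give two first-layer neurons the incoming parameters $w_1,w_2$. In both cases, let one neuron of layer $k$ compute $\tanh(v\cdot h(\hat x))$, for a small vector $v$. Keep all weights leaving layer $k$ equal to zero.

If $k<L$, connect the first neurons of layers $k+1,\dots,L$ in a chain with a small weight $\delta\ne0$. Give the last of them a small output weight $a\in\mathbb R^D$. If $k=L$, then $D=1$ by hypothesis. In that case we change nothing more, and put $a=1$ in the formulas below.

Call the resulting parameter $\theta(v)$. It lies in $U$ when all choices are small. Its output is the constant $H(\theta^0,\cdot)$, so its residuals are the $e_i$. The partial derivatives of $R_S$ at $\theta(v)$ are as follows.

- Those for parameters in layers $1,\dots,k$ vanish, since all weights leaving layer $k$ are zero.
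- Those for weights leaving a neuron with zero activation vanish. This covers all hidden neurons in layers $k,\dots,L$ except the chosen one.
- Those for biases after layer $k$, if present, are linear functions of $\sum_ie_i=0$.
- Among the weights leaving the chosen neuron, only the one entering the chain (or the output, if $k=L$) can have a non-zero derivative.

That last derivative is a non-zero constant times
$$\varphi_a(v)=\sum_{i=1}^n(a\cdot e_i)\tanh\big(v\cdot h(\hat x_i)\big).\tag{5}$$
Thus $\theta(v)$ is critical for $S$ exactly when $\varphi_a(v)=0$.

By hypothesis, $\theta^0$ is also a base point for $S'$. So the same statement holds for $S'$, with the corresponding function $\varphi_a'$. Every sufficiently small zero of $\varphi_a$ is therefore a zero of $\varphi_a'$. By homogeneity in $a$, this holds for all $a\in\mathbb R^D$.

*Step 3: the inputs.* Choose $a$ such that all $a\cdot e_i$ and $a\cdot e_j'$ are non-zero. Then $\varphi_a$ is the output of an admissible network with one hidden layer. By Lemma A.6(b), neither $\varphi_a$ nor $\varphi_a'$ vanishes identically. Since $\varphi_a$ is odd, it vanishes on a hypersurface in every ball around $0$.

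Theorem 4.1(b) gives $\varphi_a'=c(a)\varphi_a$ with $c(a)\ne0$. By Lemma A.6(b) and the injectivity of $h$, we get $n'=n$ and, after reordering,
$$\hat x_i'=\varepsilon_i\hat x_i,\qquad \varepsilon_i\,a\cdot e_i'=c(a)\,a\cdot e_i.$$
The ordering and the signs are determined by the inputs, so they do not depend on $a$. With biases, the last coordinate of $\hat x$ forces $\varepsilon_i=1$.

*Step 4: the residuals.* Define linear maps by $Ba=(a\cdot e_i)_i$ and $B'a=(\varepsilon_i\,a\cdot e_i')_i$. If $Ba=0$, then $\varphi_a\equiv0$. By Step 2 and analyticity, $\varphi_a'\equiv0$, and so $B'a=0$. Hence $B'=TB$ for a linear map $T$ on the range of $B$.

By Step 3, $T\xi$ is a multiple of $\xi$ for a dense set of $\xi$ in this range, and hence for all such $\xi$. So $T$ is multiplication by a scalar $c$, which is non-zero by Step 3. This gives $e_i'=c\,\varepsilon_ie_i$. ∎

**Proof of Corollary 4.5.** In the bias-free case, replacing $(x,y)$ by $(-x,-y)$ does not change the squared loss of any of the networks. So we may assume that all $\varepsilon_i=1$. Let $b^0$ be the constant output at $\theta^0$. Theorem 4.4 gives
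$$x_i'=x_i,\qquad y_i'-b^0=c\,(y_i-b^0).$$

(a) Let $\Phi$ replace the output layer $(A,b)$ of $H_2$ by $(cA,\ b^0+c(b-b^0))$. Then $R_{S'}\circ\Phi=c^2R_S$. So $\Phi$ maps $\operatorname{Crit}_{H_2}(S)$ onto $\operatorname{Crit}_{H_2}(S')$.

(b) Let $\theta\in\operatorname{Crit}_H(S)$ and put $q_i=H(\theta,x_i)-b^0$. The derivative of $R_S$ along the rescaling of the output layer vanishes at $\theta$. This gives
$$\sum_i|q_i|^2=\sum_i(y_i-b^0)\cdot q_i,\qquad R_S(\theta)=R_S(\theta^0)-\sum_i|q_i|^2.\tag{6}$$
By hypothesis, we may choose $\theta$ with $\sum_i|q_i|^2\neq0$. This point is also critical for $S'$. The first identity in (6), applied to both samples, yields $\sum_i|q_i|^2=c\sum_i|q_i|^2$. Hence $c=1$ and $y_i'=y_i$ for all $i$. ∎
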